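\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\lam}{\underline{\lambda}}
\newcommand{\lo}{\underline{\phi}}
\newcommand{\hi}{\overline{\phi}}
\newcommand{\om}{\overline{\omega}}
\DeclareMathOperator{\tilt}{tilt}

\title{Perception Games and the Tyranny of a Minority}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A user wants an observer to learn nothing about an unverifiable attribute, and she may stay silent at no charge. We show that if any positive fraction of users is indifferent to privacy, then a platform with arbitrarily small rewards can make all but an arbitrarily small fraction of users reveal the attribute in \emph{every} equilibrium. The platform makes random offers, hidden from the observer, that may include fees for actions other than the free opt-out. We assume finitely many attributes and privacy types, drawn independently, and privacy costs that are multiples of one continuous function of the observer's posterior. This function vanishes only at the prior and is maximal at every degenerate belief.
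\end{abstract}

\section{Introduction}

People say that they value privacy, yet they part with it for very little \citep{ACT}. A common reply is that nobody forces them to. They may keep quiet, and they may lie. Are these two freedoms enough to protect a person who cares a great deal about what others infer? Must a platform that wants her to disclose pay her what her privacy is worth?

\begin{example}\label{ex:dana}
Dana is at one of two locations, each with probability $1/2$. An app lets her check in at either one, truthfully or not, or stay silent. A truthful check-in is worth one cent to her. If the public ends up assigning probability $p$ to the first location, she suffers a loss of $100\,|2p-1|$ dollars. Ninety-nine percent of users are like Dana. The rest do not care what the public believes.
\end{example}

Dana seems safe. There is an equilibrium in which the indifferent users check in, everybody else stays silent, and silence reveals nothing. There are others in which all users like Dana check in at the same location, and so reveal almost nothing. Neither location is the more respectable one, so no user gains from setting herself apart, and the usual unraveling argument has nowhere to start.

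Example~\ref{ex:dana} is a \emph{perception game} in the sense of \citet{GS}. Their Section~3.1 characterizes when a privacy-concerned agent can pool, and their Section~3.2 exhibits a ``tyranny of the majority,'' in which full separation is the only equilibrium. The latter result needs the fraction of indifferent users to be close to one. It also needs every action to be the favorite of some location, which rules out a separate silent option. Both requirements fail in the example. \citeauthor{GS} nonetheless warn that institutions for sharing information may endanger privacy even when taking part is voluntary and nothing can be verified. This paper asks how far that danger extends.

\paragraph{Our contribution}
We show that an arbitrarily small minority suffices, even with a free silent option, if a platform designs the game. We consider privacy costs of the form $\lambda\phi(\mu)$, where $\mu$ is the observer's posterior about a finite attribute. The function $\phi$ is continuous, zero only at the prior, and maximal at every degenerate belief. The weight $\lambda$ is private, takes finitely many values, and is independent of the attribute. Theorem~\ref{thm:main} states that if $\lambda=0$ with any positive probability, then for every $\eps>0$ there is a platform with the following properties. No action is worth more than $\eps$ to any user. Yet in every equilibrium, users of every privacy type announce the true attribute with probability at least $1-\eps$, and the observer believes them with certainty.

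The platform observes neither the attribute nor the weight, and we use no equilibrium refinement. The platform can attach a small value to true statements. It can also give each user a random list of rewards and fees that the observer does not see. Its main device is a ladder of paid copies of the silent action. Ordinary users never pay these fees in equilibrium, but the availability of the ladder destroys every pool in which they could hide.

The theorem survives a restriction to finitely many offers and small, arbitrary changes in privacy costs (Proposition~\ref{prop:robust}). It fails if there are no indifferent users, and it fails for a small minority if offers are public (Proposition~\ref{prop:protect}). So in this class of preferences, the critical size of the indifferent group is exactly zero. The result is not a formal generalization of the majority theorem of \citeauthor{GS}, which takes the game as given and allows more general costs.

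\paragraph{Related literature}
Several theories explain why privacy is sold cheaply. In \citet{CJK}, \citet{AMMO} and \citet{BBG}, users' data are correlated, so what others share leaves a user with little to protect. In \citet{Ich}, past disclosures lower the marginal cost of further ones. In \citet{MP}, privacy matters to a buyer through the prices he faces, and in equilibrium he does not pay to protect it. Our model has one user, one decision, and an intrinsic concern for privacy. Classical unraveling \citep{Gro,Mil}, applied to privacy by \citet{Pep}, uses verifiable disclosures and a ranking of types, and we have neither. \citet{CSV} study equilibrium behavior when privacy losses come from an adversary's guesses, and \citet{KS} study the screening of consumers only some of whom are sensitive to data collection.

Since the cost of a belief does not depend on the true attribute, our game is related to cheap talk with transparent motives \citep{LR}. There, babbling survives every perturbation of the sender's payoffs that keeps talk cheap \citep{SGGK}. Here babbling gives every type her favorite belief, and the task is to remove it along with every partially pooling equilibrium.

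Several ideas in the proof have earlier sources. Bad equilibria are eliminated by discriminatory offers in \citet{Seg}, by private random offers in \citet{HLR}, and by a slight taste for honesty in \citet{Mat}. \citet{DB} captures a committee at almost no cost, using payments that depend on the votes of others. \citet{GLP} show that an isolated equilibrium of index $+1$ can be made unique by adding inferior strategies. They may choose the payoffs of those strategies freely, whereas our platform cannot alter the observer's inference or make payments depend on it. The ladder is a rat race \citep{Ake} driven by cream skimming \citep{RS}, and the geometric lottery in Lemma~\ref{lem:pure} recalls \citet{Rub}. To our knowledge, no earlier result obtains almost full disclosure, in all equilibria and at vanishing cost, from an anonymity-seeking agent who can both lie and opt out.

\paragraph{Organization}
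Section~\ref{sec:model} presents the model. Section~\ref{sec:main} states and proves the main theorem and then examines its robustness and its limits. Section~\ref{sec:conclusion} concludes. The Appendix contains a limit argument.

\section{Platforms as Perception Games}\label{sec:model}

A user has an \emph{attribute} $\theta\in\Theta=\{1,\dots,n\}$, $n\ge2$, drawn from a full-support prior $\beta$. She also has a \emph{privacy weight} $\lambda\geq 0$, which is independent of $\theta$ and takes finitely many values. With probability $\alpha$ she is \emph{indifferent}, meaning that $\lambda=0$. Otherwise she is \emph{concerned}, and we choose the unit of money so that $\lambda\in[\lam,1]$ for some $\lam>0$.

An observer, Big Brother (BB), sees the user's action and forms a belief $\mu\in\Delta(\Theta)$. This costs her $\lambda\phi(\mu)$. Write $\chi(\theta)$ for the Dirac measure on $\theta$.

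\begin{assumption}\label{as:phi}
The function $\phi:\Delta(\Theta)\to[0,1]$ is continuous, $\phi(\mu)=0$ if and only if $\mu=\beta$, and $\phi(\chi(\theta))=1$ for every $\theta$.
\end{assumption}

In the terminology of \citet{GS}, a concerned user is then anonymity-seeking, in the strict sense, and identification-averse. The cost $|2p-1|$ in Example~\ref{ex:dana}, which is taken from their leading example, satisfies the assumption. We require no convexity, smoothness or symmetry.

\begin{definition}
A \emph{platform} consists of:
\begin{itemize}
\item a finite set $A$ of actions, which contains an \emph{opt-out} $o$;
\item for each $a\in A$, a statement $B_a\subseteq\Theta$ and a value $k_a\ge0$ that the user enjoys if the statement is true, where $k_o=0$;
\item a random \emph{offer} $m\in\R^A$, independent of $(\theta,\lambda)$, where $m_o=0$.
\end{itemize}
Its \emph{rewards are at most $\eps$} if $k_a\le\eps$ and $m_a+k_a\le\eps$ for every action and every offer.
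\end{definition}

The user observes $(\theta,\lambda,m)$ and chooses any $a\in A$. Her utility is
\[
m_a+k_a\mathbf 1\{\theta\in B_a\}-\lambda\phi(\mu).
\]
We call the first two terms her \emph{material payoff}, and a negative $m_a$ a \emph{fee}. Nobody verifies statements: $k_a$ is a private benefit, such as that of being found by one's friends. BB knows the platform and sees $a$, but he does not see the offer or the payment.

\subsection{Equilibrium and prices}

A \emph{perception equilibrium} assigns to each type $(\theta,\lambda,m)$ a mixed action and, for each action, a perceived belief of BB. Choices must be measurable and optimal given perceptions. After any action that has positive probability, all perceptions must equal the Bayesian posterior. After other actions they are unrestricted and may vary across types.

Let $x(a,\theta)$ be the probability of action $a$ given $\theta$, and let $x(a)=(x(a,\theta))_\theta$. A nonzero vector $x\in\R_+^\Theta$ induces the posterior proportional to $(\beta(\theta)x(\theta))_\theta$. Let $\Phi(x)$ be the value of $\phi$ at that posterior. The \emph{price} of an action with positive probability is $p(a)=\Phi(x(a))\in[0,1]$.

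We measure how informative a vector is by
\[
\tilt(x)=\frac{\max_\theta x(\theta)-\min_\theta x(\theta)}{\max_\theta x(\theta)} .
\]
Assumption~\ref{as:phi} and compactness give three facts.
\begin{itemize}
\item[(F1)] $\lo(t):=\min\{\Phi(x):\tilt(x)\ge t\}$ is positive for $t\in(0,1]$.
\item[(F2)] $\hi(t):=\max\{\Phi(x):\tilt(x)\le t\}$ tends to $0$ as $t\to0$, and $\hi(1)=1$.
\item[(F3)] For each $t>0$ there is $Q(t)\in(0,1/2]$ such that $\Phi(x)>1-t$ whenever some $\theta$ satisfies $x(\theta')\le Q(t)\,x(\theta)$ for all $\theta'\ne\theta$.
\end{itemize}

\section{Privacy and a Small Minority}\label{sec:main}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{as:phi} holds and that $\alpha\in(0,1)$. For every $\eps>0$ there is a platform, with rewards at most $\eps$ and with distinguished actions $r_1,\dots,r_n$, such that a perception equilibrium exists and in every perception equilibrium:
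\begin{enumerate}
\item conditional on any $(\theta,\lambda)$, the user chooses $r_\theta$ with probability at least $1-\eps$;
\item BB's posterior after $r_\theta$ is $\chi(\theta)$.
\end{enumerate}
The platform depends on the distribution of the normalized weight $\lambda$ only through $\alpha$ and $\lam$.
\end{theorem}

The intuition is easiest to give as a story in time, although the proof is static. A representative crowd is anonymous wherever it gathers, so the platform must leave it no place to gather. It offers a ladder of silent actions with slowly rising fees. A small group of \emph{pursuers}, almost all of whom have attribute $1$, want to hide in the crowd, and their presence tilts BB's belief slightly. Pursuers face steeper fees than the crowd does. If the rungs are close together, the crowd pays for the next rung to get away. The pursuers are then exposed, and so they follow. The chase ends only when anonymity costs what it is worth, and then a tiny reward buys disclosure.

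Three difficulties account for the rest of the construction. First, the platform must recruit pursuers without observing $\theta$. It does so by offering them a refuge at a geometrically distributed fee. Second, since $\lambda$ is private, pursuers' fees must be much steeper than the crowd's, so one group will chase for only a short distance. We use a relay of ever smaller groups, and \emph{screens} keep the later groups from spoiling rungs too early. Third, the crowd could pool on a single check-in $r_\theta$. We therefore offer the check-ins to the pursuers too. If one of them is cheap, pursuers stop spoiling the ladder, and the crowd abandons the check-ins for it. A group of \emph{escorts} ensures that the first to move do not expose themselves.

\subsection{The platform}\label{sec:platform}

We may assume that $\eps\le1/2$. We write $|G|$ for the probability, or \emph{mass}, of a group $G$ of offers.

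\paragraph{Constants}
Choose positive constants in the following order. Each choice is possible by (F1)--(F3).
\begin{enumerate}
\item $p_*=\lo(\alpha/3)$ and $\delta=\min\{\eps/3,\ \lam p_*/6\}$.
\item $\eta\le\delta/2$ with $\hi\big(2\eta/(\alpha\delta)\big)\le\delta/2$.
\item $|D|=\eps/2$. Then $|E|$ with $2|E|\le|D|\eta/\delta$ and $\hi(2|E|/|D|)\le\eta/2$. Then $|V|$ with $2|V|\le\alpha\,Q(\delta/2)\,|E|$.
\item $\kappa\le\eta$ such that $b:=\kappa/(\delta|V|)$ satisfies $\hi(2b)\le\delta$. In particular $b<1$. Put
\[
h=\frac\kappa2,\quad y=\lam h,\quad u=\frac{\lam y}{5},\quad \gamma=\frac{\delta u}{2},\quad L=\Big\lceil\frac1\gamma\Big\rceil .
\]
\item $q=Q(u/2)/2$, \ $K=\lceil2/\eta\rceil$, \ $g=q^K/\sum_{z=0}^Kq^z$, \ and $\pi_1=\min\{|V|,\alpha q\}/2$.
\item For $\ell=1,\dots,L$ in turn, put $t_\ell=(1-\alpha)g\pi_\ell/8$ and $s_\ell=qt_\ell$. Choose an integer $N_\ell>2/\lo(t_\ell)$ and a number $b_\ell\le b$ with $\hi(b_\ell)\le\lo(t_\ell)/2$. Put
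\[
\pi_{\ell+1}=\frac{b_\ell(1-\alpha)s_\ell}{2N_\ell}.
\]
\item $\om=\lam\gamma/\max_\ell N_\ell$.
\end{enumerate}
We will use the following consequences without comment:
\[
\frac{\om}{\lam}\le\frac{\gamma}{N_\ell}\le\frac{u}{12N_\ell},\qquad
5u\le y\le h=\frac\kappa2,\qquad \kappa\le\eta\le\frac\delta2,\qquad \delta\le\frac{\lam}{6}.
\]
Each term of the sequence $|D|,|E|,|V|,\pi_1,s_1,\dots,\pi_L,s_L,\pi_{L+1}$ is at most half of the preceding one. Hence every tail of the sequence sums to at most twice its first term.

\paragraph{Actions}
For each $\theta$ there is a \emph{check-in} $r_\theta$, with statement $\{\theta\}$ and value $\kappa$, and an \emph{exit} $e_\theta$, with statement $\{\theta\}$ and value $\delta$. There is a \emph{refuge} $d$, with statement $\Theta\setminus\{1\}$ and value $\eta$. Finally there are \emph{rungs} $c_0,\dots,c_N$, with value $0$, where $c_0=o$ and $N=\sum_\ell N_\ell$. A user \emph{lies} if she chooses a check-in or an exit that does not match her attribute.

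Divide the indices of the rungs into consecutive blocks $J_0=\{0\},J_1,\dots,J_L$, where $J_\ell$ has $N_\ell$ elements. Define fees by $f_0=0$ and $f_j=f_{j-1}+\gamma/N_\ell$ for $j\in J_\ell$, $\ell\geq1$. Thus $f_N=L\gamma\ge1$.

\paragraph{Offers}
The platform independently draws a group, a number $\rho$ uniform on $[\delta,2\delta]$, and an index $z\in\{0,\dots,K\}$ with probability proportional to $q^z$. Everybody is offered $c_0$ at transfer $0$. The other offers are as follows.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|p{7.7cm}|}
\hline
Group & Mass & Actions offered, and their transfers\\
\hline
$M$ (ordinary users) & the rest & each $r_\theta$ at $\rho$; each $c_j$ at $-f_j$\\
$D$ & $|D|$ & $d$ at $\rho$\\
$E$ & $|E|$ & $d$ at $\delta$; each $e_\theta$ at $\delta$\\
$V$ (escorts) & $|V|$ & each $e_\theta$ at $-\delta/2$; each $c_j$ at $-f_j$\\
$P_\ell$, $1\le\ell\le L$ (pursuers) & $\pi_\ell$ & $r_1$ at $u-\kappa$; each other $r_\theta$ at $0$; $d$ at $-z\eta$; the rungs of $J_0,\dots,J_{\ell-1}$ at $0$; the $i$th rung of $J_\ell$ at $-iu/N_\ell$\\
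$S_j$, $j\in J_\ell$, $\ell\ge1$ (screens) & $s_\ell/N_\ell$ & each $e_\theta$ at $y-\delta$; $c_j$ at $u$\\
$Z_j$, $0\le j\le N$ & $\pi_{L+1}/(N+1)$ & $c_j$ at $0$\\
\hline
\end{tabular}
\end{center}

To break ties, the platform also draws independent numbers $\omega(a)$, uniform on $[0,\om]$, for all $a\ne c_0$, and adds $\omega(a)$ to the transfer of $a$ if $a$ is offered. An action that is not offered has transfer $-2$, so it is always worse than opting out. Note that $|M|\ge1-\eps\geq 1/2$ and that rewards are at most $3\delta\le\eps$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Statements about choices ignore null sets. In particular, ``someone chooses $a$'' means that this happens with positive probability.

\begin{lemma}\label{lem:exist}
An equilibrium exists. In every equilibrium each action has positive probability, and the user's best reply is almost surely unique.
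\end{lemma}

\begin{proof}
Indifferent users ignore perceptions. Those with attribute $\theta$ choose $r_\theta$ in $M$, $d$ in $D$, $e_\theta$ in $E$, and $c_j$ in $Z_j$. So every action has positive probability, and all users face the same prices. For any price vector $p\in[0,1]^A$, the perturbations $\omega$ make the best reply almost surely unique. The resulting choice probabilities $x^p$ are continuous in $p$, by dominated convergence, and each $x^p(a)$ is nonzero. By Brouwer's theorem the map $p\mapsto(\Phi(x^p(a)))_{a\in A}$ has a fixed point, and this defines an equilibrium.
\end{proof}

Fix any equilibrium. Write $p_j=p(c_j)$. Let $x_G(a,\theta)$ be the probability, given $\theta$, that the user is in group $G$ and chooses $a$. We first determine the prices of the refuge and the exits.

\begin{lemma}\label{lem:anchors}
\begin{enumerate}
\item[(a)] $p(d)\le\eta/2$.
\item[(b)] Every check-in and every exit has price at least $p_*$.
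\item[(c)] Nobody lies at an exit, so every exit has price $1$. Nobody in $D$ or $E$ chooses a rung.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The attribute changes the payoff from $d$ by at most $\eta$, and $\rho$ is uniform on an interval of length $\delta$. So the coordinates of $x_D(d)$ differ by at most $|D|\eta/\delta$. Each is at least $\alpha|D|$. The other groups that are offered $d$ have mass at most $2|E|\le|D|\eta/\delta$. Hence $\tilt(x(d))\le2\eta/(\alpha\delta)$, and $p(d)\le\delta/2$. Every member of $D$ therefore gets a positive payoff from $d$ and chooses it. It follows that $\tilt(x(d))\le2|E|/|D|$, which gives $p(d)\le\eta/2$.

(b) Let $(G,a)$ be $(M,r_\theta)$ or $(E,e_\theta)$, and let $\theta'\ne\theta$. For a member of $G$, changing the attribute from $\theta'$ to $\theta$ raises the payoff from $a$ at least as much as that from any other offered action. So, holding $\lambda$ and the offer fixed, if $\theta'$ chooses $a$ then so does $\theta$. When $\lambda=0$, attribute $\theta$ chooses $a$ and $\theta'$ does not. Thus $x_G(a,\theta)-x_G(a,\theta')\ge\alpha|G|$. The other groups that are offered $a$ have mass at most $2\pi_1$ in the first case and $2|V|$ in the second. In both cases this is at most $\alpha|G|/2$. Therefore
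\[
\tilt(x(a))\ge\frac{\alpha/2}{1+\alpha/2}\ge\frac\alpha3 ,
\]
and $p(a)\ge p_*$.

(c) A concerned member of $E$ gets at most $2\delta+\om-\lam p_*<0$ from an exit, at most $0$ from $c_0$, and at least $\delta-\eta/2>0$ from $d$. So she chooses $d$. With (a), this proves the last assertion. It also gives $x(e_\theta,\theta)\ge\alpha|E|$ and $x(e_\theta,\theta')\le2|V|$ for $\theta'\ne\theta$. By (F3), every exit has price above $1-\delta/2$. A false exit thus saves less than $\delta/2$ in privacy cost relative to the true one, and it loses at least $\delta-\om$ in material payoff. So nobody chooses it.
\end{proof}

For a rung $c$, write $x(c)=x_0(c)+x_P(c)$, where $x_P$ counts all pursuers and $x_0$ counts everybody else. Because of the groups $Z_j$, the vector $x_0(c)$ is nonzero. The next lemma says that only pursuers can make a rung very informative.

\begin{lemma}\label{lem:balance}
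For every rung $c$ we have $\tilt(x_0(c))\le b$. If every check-in has price $1$, then $\tilt(x_0(c))=0$.
\end{lemma}

\begin{proof}
Choices in $Z_j$ do not depend on $\theta$. By Lemma~\ref{lem:anchors}(c), the best exit of an escort or a screen is $e_\theta$, and its payoff depends on $\theta$ only through $\omega(e_\theta)$. These perturbations are identically distributed and independent of everything else. So these groups choose $c$ with probabilities that do not depend on $\theta$. If every check-in has price $1$, the same argument applies to $M$. This proves the second claim.

For the first claim, fix $\lambda$ and $\omega$. Members of $M$ and $V$ then have the same best rung, say $c$, with the same payoff $U$. Let
\[
R_\theta=\max_{\theta'}\big\{\kappa\mathbf 1\{\theta'=\theta\}+\omega(r_{\theta'})-\lambda p(r_{\theta'})\big\}.
\]
A member of $M$ with attribute $\theta$ chooses $c$ exactly when $\rho<U-R_\theta$. The numbers $R_\theta$ differ by at most $\kappa$, so the probabilities of these events differ by at most $\kappa/\delta$. If any of the probabilities is positive, then $U>\delta-\lambda$. In that case an escort with any attribute chooses $c$, since exits give her at most $\delta/2+\om-\lambda$. Integrating over $(\lambda,\omega)$ gives, for every rung $c$,
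\[
|x_M(c,\theta)-x_M(c,\theta')|\le\frac\kappa\delta\cdot\frac{x_V(c,1)}{|V|}=b\,x_V(c,1)\le b\max_{\theta''}x_0(c,\theta'').\qedhere
\]
\end{proof}

A truthful check-in gives a pursuer a material payoff of at least $u$ if $\theta=1$, and at least $\kappa$ otherwise. A rung gives her a material payoff of at most $\om$. So \emph{every pursuer who chooses a rung is concerned}.

The following lemma is the core of the proof. If a rung has a price that is not too close to $1$, then the next rung is either cheaper by a definite amount or almost uninformative.

\begin{lemma}\label{lem:descent}
Let $j\in J_\ell$ with $\ell\ge1$, and suppose that $p_{j-1}\le1-h$. Then
\[
p_j\le p_{j-1}-\frac{u}{2N_\ell}\qquad\text{or}\qquad\tilt(x(c_j))\le\tilt(x_0(c_j))+b_\ell .
\]
\end{lemma}

\begin{proof}
Suppose that someone in $P_\ell$ chooses $c_j$. She is offered $c_{j-1}$ at a fee that is lower by $u/N_\ell$. Hence $\lambda(p_{j-1}-p_j)\ge u/N_\ell-\om\ge u/(2N_\ell)$. Since $\lambda\le1$, the first alternative holds. If no pursuer chooses $c_j$, the second alternative is immediate.

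In the remaining case some pursuers choose $c_j$, and all of them belong to groups $P_{\ell'}$ with $\ell'>\ell$. They are concerned, and they are offered $c_0$, $c_{j-1}$ and $c_j$ without a fee. Therefore
\[
p_j\le\min\{p_0,p_{j-1}\}+\om/\lam .
\]
Consider a concerned member of $S_j$. Her payoff from $c_j$ is at least $u-\lambda p_j$. This exceeds her payoff from $c_0$ by at least $u-\om/\lam>0$. Her payoff from an exit is at most $y+\om-\lambda$, and
\[
(u-\lambda p_j)-(y+\om-\lambda)\ \ge\ (\lam h-y)+(u-\om-\om/\lam)\ >\ 0 .
\]
So she chooses $c_j$, and every coordinate of $x_0(c_j)$ is at least $(1-\alpha)s_\ell/N_\ell$. Every coordinate of $x_P(c_j)$ is at most $2\pi_{\ell+1}=b_\ell(1-\alpha)s_\ell/N_\ell$. Adding $x_P(c_j)$ to $x_0(c_j)$ therefore raises the tilt by at most $b_\ell$.
\end{proof}

We can now rule out pooling on a check-in.

\begin{lemma}\label{lem:truth}
Nobody lies at a check-in. Hence the posterior after $r_\theta$ is $\chi(\theta)$, and $p(r_\theta)=1$.
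\end{lemma}

\begin{proof}
Suppose that someone in $M$ with attribute $\theta$ chooses $r_{\theta^*}$, where $\theta^*\ne\theta$. Then $\lambda(p(r_\theta)-p(r_{\theta^*}))\ge\kappa-\om\ge h$. So she is concerned, and $p(r_{\theta^*})\le1-h$.

Every pursuer can now secure $-\lambda(1-h)$. If her attribute is $1$, then $r_{\theta^*}$ gives her a nonnegative material payoff. Otherwise a truthful check-in gives her at least $\kappa-\lambda$. Thus, if some pursuer chooses $c_0$, then $p_0\le1-h$. If none does, then $p_0\le\hi(b)\le\delta\le1-h$ by Lemma~\ref{lem:balance}. So $p_0\le1-h$ in both cases.

By Lemma~\ref{lem:balance}, the second alternative in Lemma~\ref{lem:descent} implies $p_j\le\hi(2b)\le\delta$. Since $\gamma=\delta u/2$, the first alternative reads $p_j\le p_{j-1}-(f_j-f_{j-1})/\delta$. By induction, as long as $p_0,\dots,p_j$ all exceed $\delta$, we have $p_j\le p_0-f_j/\delta$, and hence $f_j\le\delta$. Since $f_N\ge1$, there is a first index $j$ with $p_j\le\delta$, and it satisfies $f_j\le\delta+\gamma\le2\delta$.

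This rung gives every member of $M$ at least $-3\delta$. By Lemma~\ref{lem:anchors}(b), a check-in gives a concerned member of $M$ at most $2\delta+\kappa+\om-\lam p_*<-3\delta$. So no concerned member of $M$ checks in, which is a contradiction.

Thus only pursuers can lie at a check-in. We have $x(r_\theta,\theta)\ge\alpha|M|\ge\alpha/2$, and $x(r_\theta,\theta')\le2\pi_1\le Q(u/2)\,\alpha/2$ for $\theta'\ne\theta$. By (F3), every check-in has price above $1-u/2$. Relative to a truthful check-in, a false one saves a pursuer less than $u/2$ in privacy cost and loses her at least $u-\om$ in material payoff. So pursuers do not lie either.
\end{proof}

By Lemmas~\ref{lem:balance} and~\ref{lem:truth}, each vector $x_0(c)$ is constant across attributes. Next we show that the pursuers on the ladder mostly have attribute $1$, although the platform never observed it.

\begin{lemma}\label{lem:pure}
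For every rung $c$ and every $\theta\ne1$, we have $x_P(c,\theta)\le q\,x_P(c,1)$.
\end{lemma}

\begin{proof}
Fix a group $P_\ell$ and values of $\lambda$ and $\omega$. A pursuer with attribute $\theta\ne1$ and index $z=0$ gets at least $\eta/2>\om$ from $d$, by Lemma~\ref{lem:anchors}(a). So she chooses no rung.

For $z\ge1$, compare the pursuer with attribute $\theta$ and index $z$ to the pursuer with attribute $1$ and index $z-1$. They get the same payoff from each rung and from $d$. The best check-in gives the former at least $\kappa-\lambda$, and it gives the latter at most $u+\om-\lambda<\kappa-\lambda$. So if the former chooses $c$, then so does the latter. Index $z$ is $q$ times as likely as index $z-1$. Summing over $z$ and $\ell$ and integrating over $(\lambda,\omega)$ proves the lemma.
\end{proof}

The crowd, on the other hand, stays only on rungs that are almost uninformative.

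\begin{lemma}\label{lem:flight}
Suppose that someone in $M$ or $V$ chooses $c_j$. Then $j<N$, and if $j+1\in J_\ell$ then $\tilt(x(c_j))<t_\ell$.
\end{lemma}

\begin{proof}
This user can get at least $\delta/2-\lambda$ from a truthful check-in or exit. Hence
\[
\lambda(1-p_j)\ge f_j+\delta/2-\om\ge f_j+h .
\]
So she is concerned, $p_j\le1-h$, and $f_j<1$. The last inequality gives $j<N$.

She weakly prefers $c_j$ to $c_{j+1}$, so $\lambda(p_j-p_{j+1})\le\gamma/N_\ell+\om\le\delta u/N_\ell$. Since $\delta\le\lam/6$, this gives $p_j-p_{j+1}\le u/(6N_\ell)$. The first alternative of Lemma~\ref{lem:descent} therefore fails at $j+1$, and the second gives $p_{j+1}\le\hi(b_\ell)\le\lo(t_\ell)/2$. Hence $p_j\le\lo(t_\ell)/2+1/N_\ell<\lo(t_\ell)$. The claim follows from the definition of $\lo$.
\end{proof}

Call a rung $c_j$ \emph{closed} if $p_j\ge1-3u/\lam$. A closed rung gives any user at most
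\begin{equation}\label{eq:closed}
u+\om+3u/\lam-\lambda\ <\ y-\lambda .
\end{equation}
Ordinary users, escorts and screens can all secure $y-\lambda$ by a truthful check-in or exit. So none of them chooses a closed rung.

\begin{lemma}\label{lem:closed}
Every rung is closed.
\end{lemma}

\begin{proof}
Let $C_\ell$ be the set of rungs with indices in $J_0\cup\dots\cup J_\ell$. These are the rungs offered to $P_\ell$. We show by induction on $\ell\ge1$ that all of them are closed. For $\ell\ge2$, assume that the rungs in $C_{\ell-1}$ are closed. For $\ell=1$, assume nothing. We bound $\sum_{c\in C_\ell}x_P(c,1)$ by splitting $C_\ell$ into two parts.

First let $c\in C_\ell$ be chosen by someone in $M$ or $V$. Then $c$ is not closed, so either its index is in $J_\ell$, or $\ell=1$ and $c=c_0$. The next rung belongs to block $\ell$ or $\ell+1$. Since the numbers $t_\ell$ are decreasing, Lemma~\ref{lem:flight} gives $\tilt(x(c))<t_\ell$. Recall that $x_0(c)$ is constant. By Lemma~\ref{lem:pure}, the largest coordinate of $x(c)$ is $x(c,1)$, and
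\[
\tfrac12x_P(c,1)\le x(c,1)-x(c,2)\le t_\ell\,x(c,1).
\]
As $\sum_cx(c,1)\le1$, these rungs contribute at most $2t_\ell$ to the sum.

Now let $c=c_j\in C_\ell$ be chosen by nobody in $M$ or $V$, and suppose that $x_P(c,1)>0$. A pursuer with attribute $1$ weakly prefers $c$ to $r_1$, so $\om-\lambda p_j\ge u-\lambda$. Hence $p_j\le1-u/2$. By (F3) and $Q(u/2)=2q$, some $\theta\ne1$ has $x(c,\theta)>2q\,x(c,1)\ge2q\,x_P(c,1)$. By Lemma~\ref{lem:pure}, $x(c,\theta)\le x_0(c,1)+q\,x_P(c,1)$. Together these give
\[
x_P(c,1)\le x_0(c,1)/q .
\]
Only screens and the groups $Z_i$ contribute to $x_0(c)$. Screens from blocks before $\ell$ are offered only closed rungs, so they contribute nothing. The remaining groups have total mass at most $s_\ell+\dots+s_L+\pi_{L+1}\le2s_\ell$. So these rungs contribute at most $2s_\ell/q=2t_\ell$ to the sum.

Altogether, $\sum_{c\in C_\ell}x_P(c,1)\le4t_\ell$. However, given $\theta=1$, the probability of being a concerned member of $P_\ell$ with index $z=K$ is $(1-\alpha)g\pi_\ell=8t_\ell$. These users do not choose $d$, since its fee is $K\eta\ge2$. So some of them check in, and get at most $u+\om-\lambda$. Any $c_j\in C_\ell$ would give them at least $-u-\lambda p_j$. Therefore $\lam(1-p_j)\le2u+\om\le3u$, and $c_j$ is closed.
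\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
An equilibrium exists by Lemma~\ref{lem:exist}. In any equilibrium, Lemma~\ref{lem:closed} and~\eqref{eq:closed} imply that every member of $M$ checks in. By Lemma~\ref{lem:truth} she does so truthfully, and the posterior after $r_\theta$ is $\chi(\theta)$. Membership in $M$ is independent of $(\theta,\lambda)$ and has probability at least $1-\eps$. Finally, the construction used only $\beta$, $\phi$, $\alpha$, $\lam$ and $\eps$.
\end{proof}

\subsection{Finite games and nearby preferences}

The construction draws offers from a continuum, and the proof uses the fact that costs do not depend on the true attribute. Neither feature has to hold exactly.

\begin{proposition}\label{prop:robust}
Under the hypotheses of Theorem~\ref{thm:main}, fix the distribution of $\lambda$ and $\eps>0$. There are a number $\xi>0$ and a platform with finitely many offers and rewards at most $\eps$ such that the following holds. Replace the privacy cost by any $w(\theta,\lambda,\mu)$ that is continuous in $\mu$ and satisfies $|w(\theta,\lambda,\mu)-\lambda\phi(\mu)|\le\xi$ everywhere. Then a perception equilibrium exists, and every perception equilibrium satisfies conclusions 1 and 2 of Theorem~\ref{thm:main}.
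\end{proposition}

The resulting game has finitely many types and actions, as in the model of \citet{GS}. The proof is a limit argument and appears in Appendix~\ref{app:robust}.

\subsection{What protects privacy}

Both the indifferent minority and the secrecy of the offers are needed. Let $\phi_0>0$ be the smallest value of $\phi(\beta(\cdot\mid B))$ over nonempty proper subsets $B$ of $\Theta$.

\begin{proposition}\label{prop:protect}
Suppose that Assumption~\ref{as:phi} holds, and consider a platform with rewards at most $\lam\phi_0/2$.
\begin{enumerate}
\item[(a)] If $\alpha=0$, there is an equilibrium in which everybody opts out.
\item[(b)] If the offer is deterministic and $\hi(\alpha)\le\phi_0/2$, there is an equilibrium in which all concerned users choose the same action, and its price is at most $\hi(\alpha)$.
\end{enumerate}
\end{proposition}

Part (a) follows the pooling argument of \citet[Section~3.1]{GS}. Part (b) also covers random offers that BB observes, by applying it to each realization.

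\begin{proof}
In both parts, assign the perception $\chi(1)$ to every unused action.

(a) Opting out yields $0$. Any other action yields at most $\lam\phi_0/2-\lambda<0$.

(b) For each $\theta$ fix an action $a(\theta)$ with the highest material payoff. If $a(\cdot)$ is constant, let everybody choose that action. Its price is $0$, so this is an equilibrium. Otherwise, let indifferent users choose $a(\theta)$ and let concerned users opt out. Then $\tilt(x(o))\le\alpha$, so $p(o)\le\hi(\alpha)\le\phi_0/2$. Any other action either is unused or reveals a proper subset of $\Theta$. So it gives a concerned user at most $\lam\phi_0/2-\lambda\phi_0\le-\lambda\phi_0/2$, and no deviation is profitable.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

A user can choose to stay silent, but what her silence means depends on who else is silent. Theorem~\ref{thm:main} shows that a platform can control this at almost no expense.

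\subsection{Revealed preferences and welfare}

On our platform, ordinary users behave exactly as they would if they had no privacy concerns. They decline a free opt-out, buy no anonymity, and tell the truth for a negligible reward. Such behavior is thus the only equilibrium prediction for a population in which almost everybody cares a great deal. Each of these users obtains at most $\eps-\lambda$, whereas each would obtain $0$ if everybody opted out. Proposition~\ref{prop:protect}(b) suggests a remedy when the indifferent group is small. Making offers public restores an equilibrium in which concerned users keep almost all of their privacy.

\subsection{Which privacy costs?}

Some restriction on costs is necessary. Suppose that the cost is $\lambda w(\theta,\mu)$, with $w$ continuous. A finite perception game has an equilibrium in which all types share their perceptions, obtained as a limit of equilibria with vanishing trembles. Suppose that along a sequence of such equilibria, rewards tend to zero and the user is identified with probability tending to one. Eventually, concerned users of every attribute accept identification rather than opt out. So any limit point $\nu$ of the perceptions after the opt-out satisfies $w(\theta,\nu)\ge w(\theta,\chi(\theta))$ for all $\theta$. No such $\nu$ exists for $w(\theta,\mu)=\mu(\theta)$, for example. We have not characterized the costs for which the conclusion of Theorem~\ref{thm:main} holds. In particular, we do not know whether it holds when privacy types have substantially different functions $\phi$.

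\subsection{What must the platform be able to do?}

Theorem~\ref{thm:main} is a possibility result. The ladder is very long, some groups are extremely small, and the tolerance $\xi$ in Proposition~\ref{prop:robust} may be tiny. The platform must also be able to keep its offers from BB, who is best thought of as the public or a third party. Finally, although rewards are small, the posted fees are of the order of the largest privacy cost. Whether a tight cap on fees would protect privacy remains open.

\appendix
\section{Proof of Proposition~\ref{prop:robust}}\label{app:robust}

Let $m$ be the offer of Section~\ref{sec:platform}. Obtain $m^k$ by rounding $\rho$ and each $\omega(a)$ down to a grid that divides its interval into $k$ equal parts. Then $m^k$ takes finitely many values, its rewards are at most $\eps$, and $m^k\to m$ uniformly. A perception game with finitely many types and actions, and with utility continuous in the belief, has an equilibrium \citep[Proposition~1]{GS}. It suffices to show that for some $k$, with offer $m^k$ and $\xi=1/k$, every equilibrium has all of $M$ checking in and nobody lying at a check-in.

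Suppose not. Then for each $k$ there are a cost $w_k$ within $1/k$ of $\lambda\phi$ and an equilibrium that violates this property. Let $x^k$ be its choice probabilities.

For almost every $m$, a user with $\lambda=0$ has a unique materially best action. In game $k$ her privacy cost is at most $1/k$ in absolute value under any perception, so she chooses that action for all large $k$. By the proof of Lemma~\ref{lem:exist} and Fatou's lemma, the probability of every action is therefore bounded away from zero for large $k$. So all perceptions are the Bayesian posteriors $\mu^k_a$. Pass to a subsequence along which $\mu^k_a\to\mu_a$ for every $a$, and put $p(a)=\phi(\mu_a)$.

Payoffs in game $k$ converge uniformly to payoffs in the original game at prices $p$. Almost every type has a unique best reply to $p$, and so she chooses it in game $k$ for all large $k$. By dominated convergence, $x^k\to x^p$. Hence $p(a)=\Phi(x^p(a))$ for every $a$, and $p$ is an equilibrium price vector of the original game. By Lemmas~\ref{lem:truth} and~\ref{lem:closed}, at $p$ every check-in has price $1$ and every rung is closed.

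At these prices, every member of $M$ prefers her truthful check-in to every other action by at least $\kappa-\om$. Every pursuer prefers her truthful check-in to every false one by at least $u-\om$. Every action that is not offered is worse than the opt-out by at least $1-\delta$. These margins are positive and do not depend on the type. By uniform convergence the same preferences hold in game $k$ for large $k$, which is a contradiction.\qed

\begin{thebibliography}{99}

\bibitem[Acemoglu et al.(2022)]{AMMO}
D. Acemoglu, A. Makhdoumi, A. Malekian and A. Ozdaglar. Too much data: Prices and inefficiencies in data markets. \emph{American Economic Journal: Microeconomics} 14(4), 2022.

\bibitem[Akerlof(1976)]{Ake}
G. Akerlof. The economics of caste and of the rat race and other woeful tales. \emph{Quarterly Journal of Economics} 90(4), 1976.

\bibitem[Athey et al.(2017)]{ACT}
S. Athey, C. Catalini and C. Tucker. The digital privacy paradox: Small money, small costs, small talk. NBER Working Paper 23488, 2017.

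\bibitem[Bergemann et al.(2022)]{BBG}
D. Bergemann, A. Bonatti and T. Gan. The economics of social data. \emph{RAND Journal of Economics} 53(2), 2022.

\bibitem[Chen et al.(2020)]{CSV}
Y. Chen, O. Sheffet and S. Vadhan. Privacy games. \emph{ACM Transactions on Economics and Computation} 8(2), 2020.

\bibitem[Choi et al.(2019)]{CJK}
J. P. Choi, D.-S. Jeon and B.-C. Kim. Privacy and personal data collection with information externalities. \emph{Journal of Public Economics} 173, 2019.

\bibitem[Dal B\'o(2007)]{DB}
E. Dal B\'o. Bribing voters. \emph{American Journal of Political Science} 51(4), 2007.

\bibitem[Govindan et al.(2021)]{GLP}
S. Govindan, R. Laraki and L. Pahl. On sustainable equilibria. arXiv:2005.14094, 2021.

\bibitem[Gradwohl and Smorodinsky(2017)]{GS}
R. Gradwohl and R. Smorodinsky. Perception games and privacy. \emph{Games and Economic Behavior} 104, 2017. arXiv:1409.1487.

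\bibitem[Grossman(1981)]{Gro}
S. Grossman. The informational role of warranties and private disclosure about product quality. \emph{Journal of Law and Economics} 24(3), 1981.

\bibitem[Halac et al.(2021)]{HLR}
M. Halac, E. Lipnowski and D. Rappoport. Rank uncertainty in organizations. \emph{American Economic Review} 111(3), 2021.

\bibitem[Ichihashi(2023)]{Ich}
S. Ichihashi. Dynamic privacy choices. \emph{American Economic Journal: Microeconomics} 15(2), 2023.

\bibitem[Kr\"ahmer and Strausz(2023)]{KS}
D. Kr\"ahmer and R. Strausz. Optimal nonlinear pricing with data-sensitive consumers. \emph{American Economic Journal: Microeconomics} 15(2), 2023.

\bibitem[Lipnowski and Ravid(2020)]{LR}
E. Lipnowski and D. Ravid. Cheap talk with transparent motives. \emph{Econometrica} 88(4), 2020.

\bibitem[Madar\'asz and Pycia(2022)]{MP}
K. Madar\'asz and M. Pycia. Towards a resolution of the privacy paradox. CEPR Discussion Paper 16873, 2022.

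\bibitem[Matsushima(2008)]{Mat}
H. Matsushima. Role of honesty in full implementation. \emph{Journal of Economic Theory} 139(1), 2008.

\bibitem[Milgrom(1981)]{Mil}
P. Milgrom. Good news and bad news: Representation theorems and applications. \emph{Bell Journal of Economics} 12(2), 1981.

\bibitem[Peppet(2011)]{Pep}
S. Peppet. Unraveling privacy: The personal prospectus and the threat of a full-disclosure future. \emph{Northwestern University Law Review} 105(3), 2011.

\bibitem[Rothschild and Stiglitz(1976)]{RS}
M. Rothschild and J. Stiglitz. Equilibrium in competitive insurance markets: An essay on the economics of imperfect information. \emph{Quarterly Journal of Economics} 90(4), 1976.

\bibitem[Rubinstein(1989)]{Rub}
A. Rubinstein. The electronic mail game: Strategic behavior under ``almost common knowledge.'' \emph{American Economic Review} 79(3), 1989.

\bibitem[Segal(2003)]{Seg}
I. Segal. Coordination and discrimination in contracting with externalities: Divide and conquer? \emph{Journal of Economic Theory} 113(2), 2003.

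\bibitem[Steg et al.(2024)]{SGGK}
J.-H. Steg, E. Garashli, M. Greinecker and C. Kuzmics. Robust equilibria in cheap-talk games with fairly transparent motives. arXiv:2309.04193, 2024.

\end{thebibliography}
\end{document}
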